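# Why Can't Top-*k* Read More from a Vector?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gadzinski and Mocanu proved that one-step decoding of a random Rademacher superposition code takes between $2/(1-\eta)$ and $2(1+\sqrt\eta)/(1-\sqrt\eta)$ dimensions per nat, when at most $N^\eta$ of $N$ features are active. Most of their proof concerns the lower bound, which they obtain from a channel capacity estimate and Fano's inequality. We give a shorter, self-contained proof of their theorem that uses no information theory. Given the code, an active codeword has an explicit product density, and the lower bound follows from symmetry and one application of Hölder's inequality. The conclusion is also stronger: with $d\le Ck\ln N$ dimensions and $C<2$, the failure probability of top-$k$ tends to $1$, where the earlier bound was $1-C/2$. A separate extension of the argument shows that their upper constant is exact.

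## 1 Introduction

A neural network may represent many more features than it has neurons. In one model of this situation, each of $N$ features is assigned a vector in $\mathbb R^d$, called its codeword, and the network stores the sum of the codewords of the $k$ active features. Such a sum is a **superposition code**.

Sparse autoencoders read these codes in **one step**. They give each feature a linear score and keep either the scores above a threshold or the $k$ largest. In *How Much Information Fits in a Vector?*, Gadzinski and Mocanu asked how large $d$ must be for this to work when the codewords have random signs. Their main theorem consists of a necessary condition (their Proposition 4), a sufficient condition (their Proposition 5), and the resulting bounds on dimensions per nat (their Corollary 2).

The sufficient condition is a union bound. The necessary condition is harder, because one must show that some inactive codeword really does receive a large score. We show that this can be done without estimating the distribution of any score or the entropy of any random variable.

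### 1.1 Contributions

If an active codeword were independent of the code, it would outscore all $N-k$ inactive codewords with probability at most $1/(N-k+1)$. Hölder's inequality limits how much the true dependence can raise this probability. We use this observation in two ways.

1. We reprove the whole theorem of Gadzinski and Mocanu under its original hypotheses (Propositions 1 and 2 and Corollary 1). The new proof of the necessary condition shows that failure has probability tending to $1$, however ties are broken.

2. We close the gap between their two constants (Proposition 3). This is an addition, and the proof of their theorem does not depend on it.

### 1.2 Relation to Other Work

The closest work is that of Gadzinski and Mocanu, whose proof of the necessary condition for Rademacher dictionaries is the only one we know. Two of our ideas appear in their Appendix E: comparing one active codeword with all the inactive ones, and finding the posterior of one sign by symmetry. Our proof of the sufficient condition is their union bound with a shorter calculation.

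Comparing a channel with one whose output is independent of its input is a classical way to prove a converse. The bound we obtain from Hölder's inequality is an instance of the strong converse of Arimoto (1973), as presented by Polyanskiy & Verdú (2010). The likelihood ratio between one column and the observations is also used in group testing by Scarlett & Cevher (2017). Our contribution is to notice that, for superposition codes, this method reduces to a few elementary lines.

Gaussian dictionaries are better understood. Fletcher et al. (2008) gave a sufficient condition for decoding by largest correlations. Boundaries of the form $(1+\sqrt\eta)^2$ appear for marginal regression in Genovese et al. (2009), for sequence models in Gao & Stoev (2018), and for Gaussian superposition codes in Li et al. (2026). With a Gaussian dictionary, inactive scores are exactly Gaussian given the code. With signs, the corresponding direct argument would need a sharp lower bound on the tail of a Rademacher sum with random weights. We need no such bound.

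### 1.3 Structure of This Work

- Section 2 fixes the model and the decoders.
- Section 3 introduces the change of measure.
- Section 4 states the theorem and compares the two proofs. Its two halves are proved in Appendices A and B.
- Section 5 identifies the exact constant, with the proof in Appendix C.

## 2 Superposition Codes and One-Step Decoding

Let $S_1,\dots,S_N$ be independent uniform vectors in $\{-1,1\}^d$, and write $S_{ij}$ for coordinate $j$ of $S_i$. The codewords $F_i=S_i/\sqrt d$ form a **Rademacher dictionary**. An independent, uniformly random $k$-element set $X\subseteq[N]$ is encoded as $Y=\sum_{i\in X}F_i$. The **score** of index $i$ is $\lambda_i=\langle F_i,Y\rangle$.

**Top-$k$ decoding** returns $k$ indices with the largest scores, using any rule for ties. **Threshold decoding** at level $\tau$ returns $\{i:\lambda_i\ge\tau\}$, and **MAP decoding** is the case
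$$\tau_{\mathrm{MAP}}=\frac12+\frac{k\ln(N/k)}{d}.$$
As in the original paper, $b(d,k,N;m)$ is the probability that method $m$ does not return $X$. Limits are taken as $N\to\infty$, with $d$ and $k$ depending on $N$.

All of our bounds concern events that are unaffected by relabeling the indices or by the rule for ties, so we take $X=\{1,\dots,k\}$. Put
$$V=\frac{S_1+\dots+S_k}{k},\qquad\text{so that}\qquad \lambda_i=\frac kd\langle S_i,V\rangle. \tag{1}$$
The coordinates $V_j\in[-1,1]$ are independent averages of $k$ signs. They are symmetric, with $\mathrm E V_j^2=1/k$ and $\mathrm EV_j^4\le3/k^2$. In particular, $\mathrm E|V_j|^3=O(k^{-3/2})$.

## 3 Change of Measure Bounds

Let $\mathrm P$ denote probability in the model above. We compare the law of
$$(V,\ S_1,\ S_{k+1},\dots,S_N)$$
with the law $\mathrm Q$ under which these vectors keep their marginals but are independent. Their scores are still defined by (1). Under $\mathrm Q$, the vector $S_1$ behaves like one more inactive codeword.

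**Lemma 1.** *The density of $\mathrm P$ with respect to $\mathrm Q$ on this tuple is*
$$L=\prod_{j=1}^d(1+S_{1j}V_j).$$

*Proof.* Under $\mathrm P$, the signs $S_{1j},\dots,S_{kj}$ are exchangeable given their average $V_j$. Hence $\mathrm E[S_{1j}\mid V_j]=V_j$, which means that $\mathrm P(S_{1j}=s\mid V_j)=(1+sV_j)/2$ for $s=\pm1$. Under $\mathrm Q$ this probability is $1/2$. Under both laws, the pairs $(S_{1j},V_j)$ are independent of each other and of $S_{k+1},\dots,S_N$. $\square$

For an event $A$ determined by the tuple, we have $\mathrm P(A)=\mathrm E_{\mathrm Q}[L\mathbf 1_A]$. Under $\mathrm Q$, the products $S_{1j}V_j$ are independent and distributed like $V_1$. So, for every $p>1$, Hölder's inequality gives
$$\mathrm P(A)^p\le\big(\mathrm E(1+V_1)^p\big)^d\ \mathrm Q(A)^{p-1}. \tag{2}$$

As an example, let $A$ be the event that $\lambda_1$ strictly exceeds every inactive score, and take $p=2$. Then (2) yields
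$$\mathrm P(A)^2\le\frac{(1+1/k)^d}{N-k+1},$$
so $A$ is unlikely until $d$ reaches about $k\ln N$. Taking $p$ close to $1$ will double this to $2k\ln N$.

## 4 Main Results

### 4.1 Guarantees for One-Step Methods

We start with the necessary condition.

**Proposition 1.** *Fix $0<C<2$. If $k\to\infty$, $k<N/2$ and $d\le Ck\ln N$, then*
$$b(d,k,N;\text{top-}k)\to1.$$

The proof is in Appendix A. Proposition 4 of Gadzinski and Mocanu asserts that $\liminf b\ge1-C/2$ in the same regime, for every $C>0$. This follows from Proposition 1 when $C<2$ and is vacuous otherwise.

Next is their sufficient condition, with an explicit rate. Appendix B contains the proof.

**Proposition 2.** *Fix $\eta\in(0,1]$ and $\epsilon>0$. If $k\le N^\eta$,*
$$d\ge(1+\epsilon)\,2(1+\sqrt\eta)^2k\ln N\qquad\text{and}\qquad \frac12+(1-\eta)\frac{k\ln N}{d}\le\tau\le\frac1{1+\sqrt\eta},$$
*then $b(d,k,N;\tau)\le2N^{-\epsilon\eta}$.*

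To express these conditions in dimensions per nat, let $H=\ln\binom Nk$. Define $C(\eta;m)$ as the infimum of the constants $C>0$ for which $b(d,k,N;m)\to0$ whenever $k\to\infty$, $k\le N^\eta$ and $d\ge CH$.

**Corollary 1** (Gadzinski and Mocanu). *For every $\eta\in(0,1)$,*
$$\frac2{1-\eta}\le C(\eta;\text{top-}k)\le C(\eta;\mathrm{MAP})\le\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}.$$

*Proof.* We use the elementary bounds $k\ln(N/k)\le H\le k\ln(eN/k)$.

If $0<C<2/(1-\eta)$, take $k=\lfloor N^\eta\rfloor$ and $d=\lceil CH\rceil$. Then $d/(k\ln N)\to C(1-\eta)<2$, so top-$k$ fails by Proposition 1. This proves the first inequality.

When threshold decoding succeeds, every active score strictly exceeds every inactive score, so top-$k$ succeeds too. This proves the second.

For the third, call the right-hand side $C_*$ and suppose that $k\le N^\eta$ and $d\ge(1+\epsilon)C_*H$. Since $H\ge k\ln(N/k)\ge(1-\eta)k\ln N$, the dimension meets the hypothesis of Proposition 2. So does the threshold, because
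$$\frac12+(1-\eta)\frac{k\ln N}{d}\le\tau_{\mathrm{MAP}}\le\frac12+\frac1{C_*}=\frac1{1+\sqrt\eta}.$$
Thus MAP decoding succeeds with probability tending to $1$, for every $\epsilon>0$. $\square$

### 4.2 Comparison with the Information-Theoretic Proof

The original proof of the necessary condition has three stages.

- It builds an auxiliary communication problem from a random message, a random permutation and a dictionary with shifted parameters.
- It applies Fano's inequality and rewrites the resulting mutual information by conditioning on part of the dictionary.
- It bounds the capacity of the resulting channel over all input laws, using subadditivity of entropy, a concavity argument to find the best input, and an expansion of the binary entropy function.

Here we work in the original model, and inequality (2) takes the place of the auxiliary problem, Fano's inequality, the mutual information identities and the optimization over inputs. Of the original calculation, only the posterior of one sign and one Taylor expansion remain. Nothing in the proof of Corollary 1 goes beyond Hölder's inequality and the Chernoff bound.

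## 5 Is the Upper Bound Tight?

The experiments of Gadzinski and Mocanu lie close to the upper bound in Corollary 1. Proposition 1 stops short of that bound because it follows a typical active codeword, while top-$k$ fails as soon as the weakest one is overtaken. Applying the change of measure twice accounts for the difference.

**Proposition 3.** *Fix $\eta\in(0,1)$ and $0<C<2(1+\sqrt\eta)^2$. If $\ln k/\ln N\to\eta$ and $d\le Ck\ln N$, then $b(d,k,N;\text{top-}k)\to1$.*

The proof, in Appendix C, additionally uses standard facts about negative association. Substituting Proposition 3 for Proposition 1 in the proof of Corollary 1 gives
$$C(\eta;\text{top-}k)=C(\eta;\mathrm{MAP})=\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}.$$

## 6 Summary and Conclusions

Given a superposition code, an active codeword is a vector of independent signs with small biases, and an inactive codeword is a vector of fair signs. Below $2k\ln N$ dimensions, these biases cannot turn an event of probability $O(1/N)$ into a likely one. This fact and a union bound prove the theorem of Gadzinski and Mocanu. Following the weakest active codeword shows further that, to first order, top-$k$ and MAP decoding need the same number of dimensions.

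## References

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19(3):357–359, 1973.

R. E. Blahut. Hypothesis testing and information theory. *IEEE Transactions on Information Theory*, 20(4):405–417, 1974.

A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions on sparsity pattern recovery. arXiv:0804.1839, 2008.

C. Gadzinski and D. C. Mocanu. How much information fits in a vector? https://openreview.net/forum?id=Nby4pCPIZI.

Z. Gao and S. Stoev. Fundamental limits of exact support recovery in high dimensions. arXiv:1811.05124, 2018.

C. Genovese, J. Jin, and L. Wasserman. Revisiting marginal regression. arXiv:0911.4080, 2009.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *The Annals of Statistics*, 11(1):286–295, 1983.

X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

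Y. Polyanskiy and S. Verdú. Arimoto channel coding converse and Rényi divergence. In *48th Annual Allerton Conference on Communication, Control, and Computing*, pp. 1327–1333, 2010.

J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704, 2017.

J. Scarlett and O. Johnson. Noisy non-adaptive group testing: A (near-)definite defectives approach. arXiv:1808.09143, 2018.

## A Proof of Proposition 1

**Proposition.** *Fix $0<C<2$. If $k\to\infty$, $k<N/2$ and $d\le Ck\ln N$, then $b(d,k,N;\text{top-}k)\to1$.*

*Proof.* Let $\lambda_*=\max_{i>k}\lambda_i$, and consider the event
$$A=\{\lambda_1\ge\lambda_*\}\cap D,\qquad\text{where } D=\{S_{11}V_1<0\}.$$
The only purpose of $D$ is to deal with ties.

*The event $A$ is rare under $\mathrm Q$.* Flipping the sign $S_{11}$ while holding $V$ fixed preserves $\mathrm Q$ and maps $A$ into $\{\lambda_1>\lambda_*\}$. Under $\mathrm Q$, the scores $\lambda_1,\lambda_{k+1},\dots,\lambda_N$ are exchangeable, and at most one is strictly largest. Hence
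$$\mathrm Q(A)\le\frac1{N-k+1}\le\frac2N. \tag{3}$$

*It stays rare under $\mathrm P$.* Fix $p$ with $1<p<2/C$. The function $(1+v)^p$ is smooth near $0$ and bounded on $[-1,1]$, so throughout that interval it equals $1+pv+\binom p2v^2+O(|v|^3)$. Therefore
$$\big(\mathrm E(1+V_1)^p\big)^d=\left(1+\frac{\binom p2+o(1)}k\right)^d\le N^{Cp(p-1)/2+o(1)}.$$
By (2) and (3),
$$\mathrm P(A)^p\le N^{-(p-1)(1-Cp/2)+o(1)}\to0.$$

*Success is about as rare.* Top-$k$ can succeed only on the event $W=\{\min_{i\le k}\lambda_i\ge\lambda_*\}$. Let $\rho$ be the fraction of indices $i\le k$ with $S_{i1}V_1<0$. Then $\rho=(1-|V_1|)/2$ unless $V_1=0$, which has probability $O(k^{-1/2})$. Thus $\rho\to1/2$ in probability. Since $W$ is symmetric in the active codewords,
$$\mathrm P(A)\ge\mathrm P(W\cap D)=\mathrm E[\rho\,\mathbf 1_W]=\tfrac12\mathrm P(W)+o(1).$$
It follows that $\mathrm P(W)\to0$. $\square$

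## B Proof of Proposition 2

**Proposition.** *Fix $\eta\in(0,1]$ and $\epsilon>0$. If $k\le N^\eta$, $d\ge(1+\epsilon)2(1+\sqrt\eta)^2k\ln N$ and $\frac12+(1-\eta)\frac{k\ln N}d\le\tau\le\frac1{1+\sqrt\eta}$, then $b(d,k,N;\tau)\le2N^{-\epsilon\eta}$.*

*Proof.* Given $S_i$, the quantity $d(\lambda_i-\mathbf 1_{i\le k})$ is a sum of at most $kd$ independent fair signs. Since $\cosh s\le e^{s^2/2}$, the Chernoff bound shows that each tail of $\lambda_i-\mathbf 1_{i\le k}$ at distance $x>0$ has probability at most $e^{-x^2d/(2k)}$. A union bound gives
$$b(d,k,N;\tau)\le N^\eta e^{-(1-\tau)^2d/(2k)}+Ne^{-\tau^2d/(2k)}.$$
The ratio of the second term to the first is $N^{1-\eta}e^{-(\tau-1/2)d/k}$, which is at most $1$ by the lower bound on $\tau$. The upper bound on $\tau$ gives $(1-\tau)^2\ge\eta/(1+\sqrt\eta)^2$, so the first term is at most $N^{\eta-(1+\epsilon)\eta}=N^{-\epsilon\eta}$. $\square$

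This completes the proof of the theorem of Gadzinski and Mocanu.

## C Proof of Proposition 3

This appendix is used only in Section 5. We place a third law between $\mathrm P$ and $\mathrm Q$, as in the classical converse for hypothesis testing (Blahut, 1974). We then use negative association, as Scarlett & Johnson (2018) do in a converse for group testing.

A family of random variables is *negatively associated* if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance. We need the following facts from Joag-Dev & Proschan (1983).

- A uniformly random permutation of a fixed list of numbers is negatively associated.
- Negative association is preserved by taking unions of independent families, and by taking nondecreasing functions of disjoint subfamilies.
- Negatively associated $Z_1,\dots,Z_k$ satisfy $\mathrm P(\min_iZ_i\ge x)\le\prod_i\mathrm P(Z_i\ge x)$.

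**Proposition.** *Fix $\eta\in(0,1)$ and $0<C<2(1+\sqrt\eta)^2$. If $\ln k/\ln N\to\eta$ and $d\le Ck\ln N$, then $b(d,k,N;\text{top-}k)\to1$.*

*Proof.* Keep $\lambda_*$, $A$, $D$, $W$ and $\rho$ from Appendix A. Neither (3) nor the limit $\rho\to1/2$ used the assumption $C<2$. Let $U_j=S_{1j}V_j$, and let $\mathcal G$ be the $\sigma$-algebra generated by $V,S_{k+1},\dots,S_N$. Set $t=1/(1+\sqrt\eta)$ and $a=1-t=t\sqrt\eta$. Then $Ct^2/2<1$, and we can fix $\beta$ with $Ca^2/2<\beta<\eta$.

*A general form of (2).* Suppose a probability law $\nu$ has density $\prod_j(1+g(U_j))$ with respect to $\mu\in\{\mathrm P,\mathrm Q\}$, where $g$ is a fixed polynomial with $g(0)=0$ and $g\ge-1$ on $[-1,1]$. Under either choice of $\mu$, the $U_j$ are i.i.d. and $|U_j|=|V_j|$. Also $\mathrm E_\mu g(U_1)=0$, because $\nu$ has total mass $1$. Hölder's inequality and the expansion
$$(1+g(u))^p=1+pg(u)+\tbinom p2g'(0)^2u^2+O(|u|^3)$$
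give $\nu(B)^p\le N^{Cg'(0)^2p(p-1)/2+o(1)}\mu(B)^{p-1}$ for every event $B$. Taking $p$ close to $1$, we obtain
$$\mu(B)=O(N^{-\gamma})\ \text{ for a fixed }\gamma>Cg'(0)^2/2\quad\Longrightarrow\quad\nu(B)\to0. \tag{4}$$

*The intermediate law.* Let $w(u)=tu+au^3$. This function is odd, and $0\le w(u)\le u$ on $[0,1]$. Define $\nu$ to agree with $\mathrm P$ on $\mathcal G$ and, given $\mathcal G$, to make the signs $S_{1j}$ independent with means $w(V_j)$. Its density with respect to $\mathrm Q$ is $\prod_j(1+w(U_j))$. Since
$$1+w(u)=(1+u)(1-au+au^2),$$
Lemma 1 shows that its density with respect to $\mathrm P$ is $\prod_j(1-aU_j+aU_j^2)$. Thus (4) applies to $\mathrm Q$ with $g'(0)=t$ and to $\mathrm P$ with $g'(0)=-a$.

*One active codeword.* Let $q=\mathrm P(\lambda_1<\lambda_*\mid\mathcal G)$ and $G=\{q\le N^{-\beta}\}$. The event $B=G\cap\{\lambda_1<\lambda_*\}$ has $\mathrm P(B)\le N^{-\beta}$, and $\mathrm Q(A)\le2/N$ by (3). As $G\cap D\subseteq A\cup B$, two applications of (4) give $\nu(G\cap D)\to0$. On the other hand,
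$$\nu(D\mid\mathcal G)=\mathbf 1_{V_1\ne0}\,\frac{1-|w(V_1)|}2\ge\rho.$$
Hence $\nu(G\cap D)\ge\mathrm E[\rho\,\mathbf 1_G]=\frac12\mathrm P(G)+o(1)$, and so $\mathrm P(G)\to0$.

*All active codewords.* Under $\mathrm P$ and given $\mathcal G$, the $d$ lists $(S_{ij}V_j)_{i\le k}$ are independent, and each is a uniformly random permutation of a fixed list. By (1), the scores $\lambda_1,\dots,\lambda_k$ are nondecreasing functions of disjoint sets of their entries. They are therefore conditionally negatively associated. Since $\lambda_*$ is determined by $\mathcal G$, we get $\mathrm P(W\mid\mathcal G)\le(1-q)^k$. Finally, because $\beta<\eta$,
$$\mathrm P(W)\le\mathrm P(G)+\exp(-kN^{-\beta})\to0.\qquad\square$$
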